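# Identifiability of large trees under unrestricted profile mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profile mixture models let the sites of a protein alignment evolve on one tree with different amino acid distributions. Their Bayesian form leaves the distribution of profiles unrestricted, while known identifiability theorems bound the number of profiles. We remove the bound, and allow every site its own reversible rate matrix, drawn from an arbitrary unknown distribution. If the tree contains $N$ well-separated groups of taxa with moderate edge lengths, then the site pattern distribution determines the tree metric up to scale and an error exponentially small in $N$. This order of error is optimal. Down to that limit, the metric can be estimated from $L$ sites at the rate $L^{-1/2+o(1)}$. In particular, any binary topology on $n$ taxa with independent exponential edge lengths is identifiable, except with probability exponentially small in $n$.

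## 1. Introduction

Profile mixture models describe protein alignments whose sites share a tree but favor different amino acids. Each site has its own stationary distribution, or *profile*, and its own rate. Maximum likelihood analyses use finitely many profiles (Le et al., 2008). The CAT model of Lartillot and Philippe (2004), a standard tool for deep phylogeny, puts a Dirichlet process prior on the distribution of profiles and so places no limit on their number. This paper asks whether the tree can be recovered when that distribution is unrestricted and unknown.

Yourdkhani, Allman and Rhodes (2020) proved generic identifiability for fewer than 74 profiles on at least 9 taxa. Their proof rests on Kruskal's theorem, as do those of Rhodes and Sullivant (2012) and Kagy and Sullivant (2025) for other finite mixtures. These arguments need a bound on the number of classes, both in the true model and in any alternative to it. Baños et al. (2024) studied the practical effect of fitting too many profiles. With no bound at all there is a real obstacle: Steel, Székely and Hendy (1994) showed that suitable rate distributions make different trees indistinguishable.

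The closest positive result is that of Mossel and Roch (2013), for sites that differ only in their rate. They showed that sufficiently large trees with all edge lengths in a fixed interval can be told apart under nonparametric rate variation, and gave a polynomial-time algorithm. They sort the sites by an estimated rate and treat one bin as unmixed; see also Mossel and Roch (2012). For profiles, sorting alone cannot be expected to suffice. The variation in profile left within a bin correlates taxa at all distances, and can swamp the signal from a deep or short edge.

Our main result, Theorem 5.3, allows the profile, the rate and the exchangeabilities all to vary across sites. Suppose the true tree contains $N$ *patches*, which are well-separated groups of taxa with moderate edge lengths. Typical trees have a number of patches proportional to the number $n$ of taxa. Then any other tree and mixing distribution with the same site pattern distribution has the same distances, up to scale and an error of order $e^{-cN}$. Nothing is assumed about the rest of the true tree or about the alternative, and no genericity is required.

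The result is stable under perturbation of the distribution. This gives an estimator whose error from $L$ sites is of order $L^{-1/2+o(1)}\sqrt{\log n}+e^{-cN}$ (Theorem 5.4). Neither term can be much improved. The exponent $1/2$ is the limit even without mixing (Steel and Székely, 2002), and Theorem 6.1 shows that an edge of length $e^{-CN}$ can be unidentifiable. Corollary 5.5 deduces exact identifiability of the topology for all large trees with bounded edge lengths, and for all but an exponentially small fraction of trees with random edge lengths.

A linear invariant is a statistic with mean zero under every component of a mixture, and hence under the mixture. Our proof builds statistics for which this holds up to an exponentially small error. We first construct exact invariants whose coefficients depend analytically on the unknown rate matrix of the site. We then replace those coefficients by nearly unbiased estimates taken from other parts of the tree.

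The idea of estimating a site's process from many small subtrees is due to Mossel and Roch. The local identification in Section 3 follows Chang (1996) and Kruskal (1977). Nearly unbiased estimation of analytic functions is related to the coin simulations of Nacu and Peres (2005), and to high-order bias correction in panel data (Dhaene and Weidner, 2023; Beyhum et al., 2026).

The results are asymptotic. Their constants depend on the true mixing distribution and come partly from compactness, so they give no practical number of taxa. We also make no claim that the estimator is efficiently computable.

Section 2 defines the model, and Section 3 collects lemmas on Markov matrices. Section 4 constructs the approximate invariants. The main theorem is proved in Section 5, and its sharpness in Section 6.

## 2. Mixtures of Markov Models on Trees

Fix a number of states $\kappa\ge2$; for proteins $\kappa=20$. Trees are unrooted and binary, with leaves labelled by $n$ taxa. Edge lengths are non-negative, so multifurcations are represented by edges of length zero. The distance between taxa $x$ and $y$ is $d(x,y)$.

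**Definition 2.1.** A *site process* is a pair $\theta=(\pi,R)$, where $\pi$ is a probability vector and $R$ is a symmetric non-negative matrix with zero diagonal. Its *rate matrix* $Q$ has off-diagonal entries $R_{ij}\pi_j$ and zero row sums. The process is *regular* if $Q$ is irreducible, in which case $\pi>0$ and $Q$ determines $\theta$.

On a tree $T$, root distribution $\pi$ and edge matrices $e^{Qt_e}$ give a site pattern distribution $P_\theta$, which does not depend on the root. For a probability measure $\mu$ on site processes, set
$$P(T,\mu)=\int P_\theta\,d\mu(\theta).$$
We call $\mu$ *nondegenerate* if it gives positive mass to the regular processes. It is a *profile mixture* if $R$ is almost surely a multiple of one matrix $\bar R$, normalized so that its entries sum to 1.

The model of Yourdkhani et al. (2020) is a profile mixture with finite support. CAT-GTR, with or without gamma rates and invariable sites, is one with infinite support. Multiplying all edge lengths by $\lambda>0$ and every $R$ by $1/\lambda$ leaves $P(T,\mu)$ unchanged. We call this *rescaling*.

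Throughout, $(T,\mu)$ is the true pair, with $\mu$ nondegenerate, and $(T',\mu')$ is an arbitrary pair on the same taxa. Their distributions are $P$ and $P'$, and primes mark objects belonging to the second pair. Positive constants $C,c$ may change from line to line. They may depend on $\kappa$, $\mu$ and fixed numerical parameters, but never on the trees or on $\mu'$.

**Definition 2.2.** Fix $0<f\le g$. A *patch* is a set of 64 taxa on which $T$ restricts to a caterpillar with all edge lengths in $[f,g]$. We say that $T$ *has $N$ patches* if there are $N$ such sets, with taxa from different sets at distance at least $200g$.

We have not tried to minimize the number 64.

**Lemma 2.3.** *Give the edges of a binary topology on $n$ taxa either (1) arbitrary lengths in a fixed interval $[f,g_0]$ with $f>0$, or (2) independent lengths from a fixed distribution on $(0,\infty)$. For suitable $f,g,c$, the tree has $\lfloor cn\rfloor$ patches. In case (2) this holds with probability at least $1-Ce^{-cn}$.*

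*Proof.* Let $\ell=2^{64}$, and assume $n\ge\ell$. Order the taxa cyclically in a planar drawing. The paths between consecutive taxa cover each edge twice, so they have fewer than $4n$ edges in total. Cut the order into $\lfloor n/\ell\rfloor$ runs of $\ell$ taxa. At least $n/4\ell$ runs span at most $16\ell$ edges each. Every run contains 64 taxa forming a caterpillar, since a binary tree with $\ell$ leaves has a path with 62 internal vertices.

In case (2), choose an interval $[f,g_0]$ of positive probability. Put $g=16\ell g_0$. The *neighborhood* of a run consists of the edges within $\lceil 200g/f\rceil$ steps of its subtree. Degrees are bounded, so a constant fraction of the short runs have disjoint neighborhoods. Those whose neighborhoods have all lengths in $[f,g_0]$ supply the patches. In case (2) these events are independent, with probabilities bounded below, and Chernoff's bound applies. ∎

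For estimation we need to record which features of $P$ the proofs use. A *statistic* is a complex-valued function of the pattern at one site.

**Definition 2.4.** Let $\|P-P'\|_{N,q}$ be the supremum of $|\mathbb EH-\mathbb E'H|$ over statistics with $|H|\le1$ that depend only on

- the states of at most $q$ taxa, and
- the empirical distribution of the patterns shown at the site by a list of at most $N$ ordered 64-tuples of taxa.

Taxa may repeat within a tuple, so shorter tuples are also allowed. Clearly $\|P-P'\|_{N,q}\le\|P-P'\|_1$.

## 3. Lemmas on Markov Matrices

Let $a(\theta,t)=\sum_i\pi_i(e^{Qt})_{ii}$ be the probability that two taxa at distance $t$ agree. For an invertible matrix $M$, put
$$\Delta(M)=\prod_iM_{ii}\Big/\det M.$$
This is unchanged by transposition and by scaling rows or columns.

**Lemma 3.1.** *The rate matrix of a site process has real eigenvalues, and:*

1. *Each entry of $e^{Qt}$ has total variation at most $\kappa$ on $0\le t<\infty$.*
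2. *The functions $t\mapsto e^{Qt}$, over all site processes, are equicontinuous on compact subsets of $(0,\infty)$.*
3. *$a(\theta,t)$ is non-increasing in $t$. On a compact set of regular processes, $-\partial_ta\ge ce^{-\Lambda t}$ for some $c,\Lambda>0$.*
4. *Among the products $\prod_i(e^{Qt})_{i,j(i)}$ over permutations $j$, the diagonal product is largest. It is strictly largest if $\pi>0$.*
5. *For regular $\theta$, the function $\Delta(e^{Qt})$ has positive derivative for $t>0$.*

*Proof.* By continuity we may assume $\pi>0$. Then $Q$ has eigenvalues $-\lambda_j\le0$, with eigenvectors $\psi_j$ orthonormal in $L^2(\pi)$.

(1) A nonzero real sum of $\kappa$ exponentials has at most $\kappa-1$ zeros. So each entry has at most $\kappa$ monotone pieces, with values in $[0,1]$.

(2) For $t\ge t_0>0$ write $e^{Qt}=M^p$, where $M=e^{Qt_0/\kappa}$ and $p=\kappa t/t_0\ge\kappa$. Newton interpolation at the eigenvalues $x_i\in(0,1]$ of $M$ expresses $M^p$ as a combination of the products $\prod_{i<j}(M-x_iI)$, $j\le\kappa$. These products are uniformly bounded. The coefficients are divided differences of $x^p$, and $p\mapsto x^p$ is continuous into $C^{\kappa-1}[0,1]$.

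(3) We have $a=\sum_jw_je^{-\lambda_jt}$, with $w_j=\sum_i\pi_i^2\psi_j(i)^2\ge\min_i\pi_i$.

(4) The matrix $S=\operatorname{diag}(\pi)e^{Qt}$ is positive definite, so $S_{ij}<\sqrt{S_{ii}S_{jj}}$ for $i\ne j$.

(5) With $M=e^{Qt}$, the derivative of $\log\Delta(M)$ is $\sum_i\sum_{j\ne i}M_{ij}Q_{ji}/M_{ii}>0$. ∎

We use off-diagonal entries as coordinates on complex matrices with zero row sums. Write $|\cdot|$ for the largest modulus of a coordinate, and $U(Q_*,r)=\{Q:|Q-Q_*|<r\}$.

Fix a regular $\theta_0$ in the support of $\mu$, with rate matrix $Q_0$. Zero is a simple eigenvalue of $Q_0$ and the others are negative. We can therefore fix $\rho>0$ so that, on the closure of $U(Q_0,2\rho)$:

- all rate matrices are irreducible;
- $\pi$ and the normalized exchangeabilities extend to bounded analytic functions of $Q$;
- $e^{Qt}$ is bounded uniformly in $t\ge0$.

Let $K$ be the compact set of rate matrices of site processes with $|Q-Q_0|\le\rho$. Take $\Lambda$ from Lemma 3.1(3) for $K$. These choices depend only on $\mu$.

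For a probability vector $\alpha$ and $\kappa\times\kappa$ Markov matrices $M_1,M_2,M_3$, write
$$[\alpha;M_1,M_2,M_3]=\sum_i\alpha_i\,M_1(i,\cdot)\otimes M_2(i,\cdot)\otimes M_3(i,\cdot).$$
By the theorem of Kruskal (1977), if $\alpha>0$ and the three matrices are invertible, then every other such representation of this tensor is obtained by permuting the index $i$.

**Lemma 3.2.** *Consider a sequence of tensors $[\alpha;M_1,e^{Qt},M_3]$, where each $Q$ comes from a site process. Suppose it converges to $[\alpha^*;M_1^*,e^{Q_*t_*},M_3^*]$, with $\alpha^*>0$, $M_1^*$ and $M_3^*$ invertible, and $Q_*$ regular. Then $Qt\to Q_*t_*$.*

*Proof.* Take any subsequence along which all factors converge. By Kruskal's theorem, the limit of $e^{Qt}$ is $e^{Q_*t_*}$ with its rows permuted. Lemma 3.1(4) holds weakly for this limit and strictly for $e^{Q_*t_*}$, so the permutation is trivial. Hence $e^{Qt}\to e^{Q_*t_*}$. Since $Qt$ has real eigenvalues, it is the principal logarithm of $e^{Qt}$, and that logarithm is continuous at $e^{Q_*t_*}$. ∎

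Label the internal vertices of a patch $v_1,\dots,v_{62}$, in order. Label its taxa $x_0,\dots,x_{63}$, so that $x_j$ is adjacent to $v_j$ for $1\le j\le62$, $x_0$ to $v_1$, and $x_{63}$ to $v_{62}$. The edges $v_jx_j$ and $v_{j-1}v_j$ have *index* $j$. In the next lemma each root subdivides an edge.

**Lemma 3.3.** *For every $\eta>0$ there is $\xi>0$ with the following property. Let $p$ be the law on a rooted patch given by $Q_0$ and a root distribution of the form $\alpha e^{Q_0g}$. Let $p'$ be given by any rooted tree on the same taxa, the rate matrix $Q'$ of any site process, and any root distribution.*

*If $\|p-p'\|_1\le\xi$, the two unrooted topologies agree. Moreover, if neither root lies on an edge whose index is in an interval $I$, then*
$$|Q't'_e-Q_0t_e|\le\eta$$
*for the edges $v_jx_j$ with $j\in I$, and for the edges between those $v_j$.*

*Proof.* Suppose not, and take counterexamples with $\xi\to0$. Pass to a subsequence on which the combinatorial data are fixed, and on which the lengths $t_e$, all root distributions and all Markov matrices converge. The two limits are general Markov distributions, and they are equal.

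In the first limit, the joint law at the two ends of each edge of the patch is positive and invertible. The paralinear distances of the common distribution are therefore finite. They are additive on both trees, with positive edge weights on the first and non-negative weights on the second (Lake, 1994; Steel, 1994). A tree metric determines its tree (Semple and Steel, 2003), so the topologies agree.

For $j\in I$, Lemma 3.2 applied to $x_{j-1},x_j,x_{j+1}$ gives $Q't'_e\to Q_0t_e$ on the edge $v_jx_j$. After rescaling, then, $Q'\to Q_0$.

Now let $j-1,j\in I$ and $e=v_{j-1}v_j$. The law at $(x_{j-1},x_j)$ is $M_{j-1}^{\mathsf T}JM_j$, where $J$ is the joint law at the ends of $e$ and $M_i$ is the matrix on $v_ix_i$. It follows that $J'\to J$. Since $0\le\det J'\le e^{t'_e\operatorname{tr}Q'}$ and $\det J>0$, the lengths $t'_e$ are bounded. Also
$$\Delta(e^{Q't'_e})=\Delta(J')\to\Delta(J)=\Delta(e^{Q_0t_e}).$$
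Lemma 3.1(5) gives $t'_e\to t_e$, contradicting the choice of counterexamples. ∎

**Lemma 3.4.** *Run a site process on a rooted tree containing $m$ disjoint subtrees. In each subtree mark a tuple of taxa, of a common length at most 64. Let $p_b(\cdot\mid i)$ be the law of the $b$th tuple given state $i$ at the top vertex of its subtree. Suppose that $\|p_b(\cdot\mid i)-p(\cdot\mid i)\|_1\le\xi$ for all $b$ and $i$.*

*Then, with probability at least $1-Ce^{-cm}$, the empirical distribution $\hat p$ of the $m$ patterns is within $2\xi$ of a convex combination of the $p(\cdot\mid i)$. The constants depend only on $\kappa$ and $\xi$.*

*Proof.* Order the subtrees so that ancestors come first. Given its top state and the states on all earlier subtrees, the $b$th tuple has law $p_b(\cdot\mid\text{top state})$. Apply the Azuma–Hoeffding inequality to each coordinate of $\hat p$. ∎

## 4. Approximate Linear Invariants

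### 4.1. Combs

**Definition 4.1.** A *comb* consists of a path through vertices $v_1,\dots,v_{12}$, called its *spine*, and disjoint paths from $v_j$ to taxa $x_j$, called its *teeth*, which meet the spine only at the $v_j$. Its 23 *edges* are the teeth and the pieces $v_{j-1}v_j$. A *segment* consists of consecutive teeth and the spine between them. The segment with teeth $6,\dots,10$ is the *cell* of the comb.

A family of disjoint combs is *isolated* if the path from any comb to any other leaves it at $v_1$ or $v_{12}$. An *$\eta$-matched family* is a list of 12-tuples of taxa that carry an isolated family of combs in $T$ and another in $T'$, with the edge lengths of all these combs within $\eta\le f/2$ of a single vector $t^0\in[f,g]^{23}$.

All combs in this section belong to such a family. Let $M_j$ and $W_j$ be the Markov matrices on tooth $j$ and on $v_{j-1}v_j$. For a statistic on the taxa of the segment with teeth $i,\dots,j$, define the *transfer matrix* by linearity from
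$$A(h_i\otimes\dots\otimes h_j;Q)=\operatorname{diag}(M_ih_i)\,W_{i+1}\operatorname{diag}(M_{i+1}h_{i+1})\cdots W_j\operatorname{diag}(M_jh_j).$$
This makes sense for complex $Q$.

A taxon is *external* to a segment if it is not in the segment and the path to it leaves the segment at an end of its spine. We write $\mathbb E_\theta[\,\cdot\mid\mathrm{out}]$ for expectation given the end states of the segments concerned and the states of the taxa external to all of them. Segments in different combs are independent under this conditioning. For regular $\theta$ and one segment with end states $a,b$, the Markov property gives
$$\mathbb E_\theta[h\mid\mathrm{out}]=\frac{A(h;Q)_{ab}}{A(1;Q)_{ab}}.\tag{1}$$

On tooth $j$, let $\chi_u$ be column $u$ of $M_j^{-1}$, so that $M_j\chi_u=e_u$. Write $E_{uv}$ for the matrix units. On teeth $j-1,j$ we have
$$A(\chi_u\otimes\chi_v;Q)=(W_j)_{uv}E_{uv}.\tag{2}$$
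The entries of $W_j$ are bounded away from zero for $Q$ near $K$. So two adjacent teeth realize any transfer matrix, by a statistic that depends analytically on $Q$.

### 4.2. Estimating analytic functions of the rate matrix

Fix a center $Q_*\in K$, and let $z_l$ be the coordinates of $z=Q-Q_*$. A bounded analytic function $\varphi$ on $U(Q_*,r)$ can be written as
$$\varphi=\varphi(Q_*)+\sum_lz_l\,D_l\varphi,\qquad
D_l\varphi=\frac{\varphi(z_1,\dots,z_l,0,\dots)-\varphi(z_1,\dots,z_{l-1},0,\dots)}{z_l}.\tag{3}$$
By the Schwarz lemma, $\|D_l\varphi\|\le2\|\varphi\|/r$ in the supremum norm.

**Lemma 4.2.** *There are $r_0\in(0,\rho]$ and $C$, independent of $Q_*$, such that every cell carries statistics $\nu_l(\cdot;Q)$, analytic and bounded by $C$ on $U(Q_*,r_0)$, with*
$$A(\nu_l(\cdot;Q);Q_*)=0,\qquad A(\nu_l(\cdot;Q);Q)=z_l\,A(1;Q).$$

*Proof.* Write $M_8(Q)M_8(Q_*)^{-1}=I+\mathcal L(z)+O(|z|^2)$, with $\mathcal L$ linear. The derivative of the exponential is invertible at a matrix with real eigenvalues. Hence $\mathcal L$ is an automorphism of the space of matrices with zero row sums.

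Fix states $a,b$ and $u\ne v$. By (2), there are statistics $h^-$ on teeth $6,7$ and $h^+$ on teeth $9,10$ such that, at $Q_*$,
$$A(h^-)W_8=E_{au},\qquad W_9A(h^+)=E_{ub}.$$
On tooth 8 take $\chi_v$, also computed at $Q_*$. At a general $Q$, the transfer matrix of $h^-\otimes\chi_v\otimes h^+$ is
$$\big(E_{au}+O(|z|)\big)\big(E_{vv}+\operatorname{diag}(\mathcal L(z)e_v)+O(|z|^2)\big)\big(E_{ub}+O(|z|)\big).$$
Since $E_{au}E_{vv}=E_{vv}E_{ub}=0$, this equals $\mathcal L(z)_{uv}E_{ab}+O(|z|^2)$. Linear combinations give fixed statistics $h_{lab}$ with
$$A(h_{lab};Q)=z_lE_{ab}+O(|z|^2).$$

By (3), the list of matrices $A(h_{lab};Q)$ is obtained from the list $z_lE_{ab}$ by an analytic square matrix $\Gamma(Q)$ with $\Gamma(Q_*)=I$. Invert $\Gamma$ near $Q_*$. This expresses each $z_lE_{ab}$, and hence $z_lA(1;Q)$, as an analytic combination of the $A(h_{lab};Q)$. Let $\nu_l$ be the same combination of the $h_{lab}$. Its transfer matrix at $Q_*$ vanishes because theirs do. All bounds are uniform, since $Q_*$ and the edge lengths range over compact sets. ∎

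The statistic $\nu_l$ is unbiased for $z_l$, but it depends on the unknown $Q$. We now pass this dependence from one cell to the next, gaining a factor $|z|$ at each step.

**Proposition 4.3.** *Let $r\le r_0$, and take the cells of $k$ combs. There is a linear map $\sigma$ from bounded analytic functions on $U(Q_*,r)$ to statistics on these cells, with $\sigma[1]=1$ and*
$$|\sigma[\varphi]|\le C_r^k\|\varphi\|,\qquad
\big|\mathbb E_\theta[\sigma[\varphi]\mid\mathrm{out}]-\varphi(Q)\big|\le(C_r|Q-Q_*|)^k\|\varphi\|$$
*for every site process with $Q\in U(Q_*,r)$. The constant $C_r\ge1$ does not depend on $k$ or $Q_*$. Each value of $\sigma[\varphi]$ is a finite linear combination of Taylor coefficients of $\varphi$ at $Q_*$.*

*Proof.* Let $\nu_l^{(j)}$ be the statistics on the $j$th cell, and let $X$ denote the site pattern. Define
$$G_0=\varphi,\qquad G_j(X;Q)=\sum_l\nu^{(j)}_l(X;Q)\,D_lG_{j-1}(X;Q),\qquad \sigma[\varphi]=\sum_{j=0}^{k-1}G_j(X;Q_*).$$
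Then $|G_j|\le(C/r)^j\|\varphi\|$, and $G_j(X;Q_*)$ involves only Taylor coefficients of order at most $j$. It remains to bound the bias.

The statistic $G_{j-1}$ does not involve cell $j$. Averaging $G_j(X;Q)$ over that cell therefore gives $G_{j-1}(X;Q)-G_{j-1}(X;Q_*)$, by (1), (3) and Lemma 4.2. The sum telescopes:
$$\varphi(Q)-\mathbb E_\theta[\sigma[\varphi]\mid\mathrm{out}]=\mathbb E_\theta[G_k(X;Q)\mid\mathrm{out}].$$

As a function of any one cell, $G_k$ has conditional mean zero under $Q_*$. Indeed, this linear condition holds for each $\nu_l^{(j)}(\cdot;Q)$ at every $Q$, and the later operations preserve it. On the right side we may thus replace the conditional law of each cell by its difference from the law under $Q_*$. Each of these $k$ differences has $\ell^1$ norm at most $C|z|$, which gives the bound. ∎

### 4.3. Comparing edge lengths in two trees

The next statistic depends on two matrices, $Q$ for use on $T$ and $Q'$ for use on $T'$. On each tree its mean is prescribed, whatever the value of the other matrix.

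**Proposition 4.4.** *After decreasing $r_0$, there are $\eta_0,C$ such that the following holds in any $\eta_0$-matched family. Suppose tooth 5 of one comb has the same length in $T$ and $T'$. Let $e$ be an edge of the cell of a second comb, possibly the same one.*

*Then the two combs carry statistics $h_1,h_2$, analytic and bounded by $C$ for $(Q,Q')\in U(Q_0,r_0)^2$, such that*
$$A(h_i;Q)=0,\qquad A'(h_i;Q')=\psi_i(Q,Q')\,A'(1;Q'),\qquad \psi_1+\psi_2=t'_e-t_e.$$

*Proof.* The sums $\psi_1+\psi_2$ arising from statistics that satisfy the first two equations form an ideal $\mathcal J$ in the ring of bounded analytic functions of $(Q,Q')$. We show that $t'_e-t_e\in\mathcal J$ in a bounded number of steps with bounded multipliers, which also bounds the $h_i$.

Write $\equiv$ for entrywise congruence modulo $\mathcal J$. If congruent matrices take values in a small convex set on which $\Phi$ is analytic, then their images under $\Phi$ are congruent. This follows by integrating the derivative of $\Phi$ along the line between them. For small $r_0$ and $\eta_0$, every primed matrix below is close to its unprimed counterpart.

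*Elements of $\mathcal J$.* In either comb, fix $5\le j\le10$. On teeth $j-2,j-1$ put
$$y_u=\sum_s\frac{(W_j^{-1})_{us}}{(W_{j-1})_{1s}}\;\chi_1\otimes\chi_s,$$
computed from $T$ and $Q$. By (2), $A(y_u;Q)W_j=E_{1u}$. For $v\ne u$, the statistic $y_u\otimes\chi_v$ on teeth $j-2,j-1,j$ therefore has transfer matrix zero on $T$. On $T'$ its transfer matrix is
$$B_u\operatorname{diag}(F_je_v),\qquad\text{where } B_u=A'(y_u;Q')W'_j,\quad F_j=M'_jM_j^{-1}.\tag{4}$$

There are at least two more teeth on each side. By (2) for $T'$ and $Q'$, statistics on them can multiply (4) by any $E_{ap}$ on the left and any $E_{qb}$ on the right. Summing over $a,b$ with weights $A'(1;Q')_{ab}$ gives $A'(1;Q')$ times entry $(p,q)$ of (4). On $T$ the transfer matrix remains zero. Hence every entry of (4) lies in $\mathcal J$.

*Teeth.* Entry $(1,u)$ of (4) is $(B_u)_{1u}(F_j)_{uv}$, and $(B_u)_{1u}$ is close to 1. So the off-diagonal entries of $F_j$ lie in $\mathcal J$. The rows of $F_j$ sum to 1, so $F_j\equiv I$ and $M'_j\equiv M_j$.

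Taking logarithms gives $Q't'\equiv Qt$, where $t,t'$ are the lengths of tooth $j$. Tooth 5 of the first comb gives $Q'\equiv Q$. Since $Q_{11}$ is bounded away from zero, $t'-t\in\mathcal J$ for each of the teeth $5,\dots,10$ of the second comb.

*Spine.* Let $7\le j\le10$. Entry $(1,v)$ of (4) now shows that $(B_u)_{1v}\in\mathcal J$ for $v\ne u$. Since $F_{j-2}\equiv F_{j-1}\equiv I$,
$$(B_u)_{1v}\equiv(W_j^{-1}SW'_j)_{uv},\qquad S=\operatorname{diag}\big((W'_{j-1})_{1s}/(W_{j-1})_{1s}\big).$$
Thus $SW'_j\equiv W_j\tilde S$, with $S$ and $\tilde S$ diagonal and close to $I$. Applying $\Delta$ and using $Q'\equiv Q$ gives
$$\Delta(e^{Qt'})\equiv\Delta(e^{Qt}),$$
where $t,t'$ are the lengths of $v_{j-1}v_j$. By Lemma 3.1(5), the difference of the two sides is $t'-t$ times a function bounded away from zero. ∎

### 4.4. A preliminary estimate of the rate matrix

The preceding statistics are useful only near their centers. The next result locates $Q$ roughly, uniformly over all site processes.

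**Proposition 4.5.** *Let $K_1$ be a compact set of regular rate matrices, and let $\delta>0$. There are $\eta,C,c$ such that every $\eta$-matched family of $m$ combs has an estimator $\hat Q$ with values in $K_1\cup\{\ast\}$ and the following property. On either tree, and for every site process, with probability at least $1-Ce^{-cm}$,*
$$\hat Q=\ast\ \text{ implies }\ Q\notin K_1,\qquad \hat Q\ne\ast\ \text{ implies }\ |Q-\hat Q|<\delta.$$
*The estimator depends only on the empirical distribution of the patterns on teeth $2,3,4$ of a subfamily.*

*Proof.* Let $\mathcal P(Q)$ be the set of laws of $(x_2,x_3,x_4)$ on a comb with lengths $t^0$, when the process starts at $v_1$ or $v_{12}$ from an arbitrary distribution. For $Q_*\in K_1$, the states at $v_2,v_3,v_4$ have positive laws. So every member of $\mathcal P(Q_*)$ has the form required of the limit in Lemma 3.2. By that lemma and compactness, there is $\xi>0$, independent of $t^0$ and $Q_*\in K_1$, such that
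$$\operatorname{dist}(\mathcal P(Q),\mathcal P(Q_*))\le4\xi\quad\text{implies}\quad|Q-Q_*|<\delta.$$

Root each tree at the vertex $v_1$ of the first comb. The top of every comb is then its $v_1$ or its $v_{12}$. Keep at least $m/4$ combs for which this choice is constant in $T$ and constant in $T'$.

For small $\eta$, Lemmas 3.1(2) and 3.4 show that their empirical distribution $\hat p$ is within $2\xi$ of $\mathcal P(Q)$ with the stated probability. Let $\hat Q$ be any $Q_*\in K_1$ with $\hat p$ within $2\xi$ of $\mathcal P(Q_*)$, and let $\hat Q=\ast$ if there is none. ∎

## 5. Identifiability of Parameters for Unrestricted Mixtures

We first show that an alternative with nearly the right distribution must contain rough copies of many patches.

**Proposition 5.1.** *For each $\eta\in(0,f/2]$ there are $c_1,\tau_1>0$ and $N_1$ with the following property. If $T$ has $N\ge N_1$ patches and $\|P-P'\|_{N,2}\le\tau_1$, then after rescaling $(T',\mu')$ there is an $\eta$-matched family of at least $c_1N$ combs.*

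*Proof.* *Disjointness.* A patch has diameter at most $63g$. So the subtrees of $T$ spanned by different patches are more than $2g$ apart.

The function $\bar a(t)=\int a(\theta,t)\,d\mu$ is strictly decreasing, and its counterpart for $\mu'$ is non-increasing. Take $2\tau_1<\bar a(63g)-\bar a(200g)$. Comparing probabilities of agreement shows that in $T'$ every distance within a patch is smaller than every distance between patches. If paths $xy$ and $uv$ from different patches met in $T'$, we would have
$$d'(x,u)+d'(y,v)\le d'(x,y)+d'(u,v),$$
which is impossible. The patches therefore span disjoint subtrees of $T'$ as well.

*Ports.* A *port* of one of these subtrees is a vertex at which a path to another one leaves it. Since the trees are binary, a port subdivides an edge of the tree restricted to the patch.

Contract each subtree to a vertex inside the smallest tree containing them all. Every leaf of the result is a contracted vertex, and a tree has fewer branch vertices than leaves. So at least half of the subtrees have at most two ports. Applying this in $T$ and then in $T'$, we keep $N/4$ patches with at most two ports in each tree.

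Root both trees in one kept patch, and set that patch aside. The top of each remaining subtree is one of its ports. In $T$, extend each subtree by a path of length $g$ toward the root. The extended subtrees are still disjoint.

*Sorting.* Let $\xi$ come from Lemma 3.3 for a tolerance that is a sufficiently small multiple of $\eta$. Let $\zeta\le\eta$ be small, as specified below. By Lemma 3.1(1), we can partition $[0,\infty)$ into $\lceil\kappa^3/\zeta^2\rceil$ intervals such that on each of them the total variation of $e^{Qt}$, summed over entries, has $\mu'$-mean at most $\zeta^2$.

Each restricted tree, subdivided at its top port, has 126 edges. Sort the patches according to

- their labelled topology in $T'$;
- the edges containing the ports and the top port, in each tree;
- their 126 lengths in $T$, rounded to multiples of $\zeta$;
- the intervals containing their 126 lengths in $T'$.

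The number of classes is bounded, so one class has at least $c_1N$ members. Let $\hat p$ be the empirical distribution of the patterns on this class.

*Comparison.* Choose a neighborhood of $\theta_0$, of $\mu$-mass $w>0$, and then choose $\zeta$. We require $126\zeta\le\min(\xi/10,w/4)$. We also require that, for $\theta$ in the neighborhood, the conditional laws in Lemma 3.4 are within $\xi/10$ of those of the first patch of the class under $Q_0$. Then with $P$-probability at least $w-o(1)$ as $N\to\infty$, $\hat p$ is within $\xi/5$ of a law $p$ on that patch of the kind in Lemma 3.3.

By Markov's inequality, outside a set of $\mu'$-mass $126\zeta$, the matrix $e^{Q't}$ varies by at most $\zeta$ on each of the 126 chosen intervals. The conditional laws of the patches in $T'$ are then within $\xi/10$ of each other. Thus with $P'$-probability at least $1-w/4-o(1)$, there is a single $Q'$ such that, for every patch $b$ in the class, $\hat p$ is within $3\xi/10$ of a law $p'_b$ generated by $Q'$ on that patch.

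Both events concern only $\hat p$. If $\tau_1\le w/4$ and $N$ is large, some value of $\hat p$ has both properties. Lemma 3.3 then applies to $p$ and every $p'_b$, so the patches have the same topology in both trees.

The at most four ports exclude at most four of the 62 indices. This leaves 12 consecutive indices, which give an isolated family of combs in each tree. Let $t^0$ be the lengths of the first comb in $T$. On every comb, $Q't'_e$ is close to $Q_0t_e^0$. Taking traces and rescaling $T'$ by $\operatorname{tr}Q'/\operatorname{tr}Q_0$ completes the proof. ∎

We measure the difference between the two trees by
$$\mathcal D(T,T')=\inf_{\lambda>0}\ \max_{x,y}\ \big|e^{-\Lambda d(x,y)}-e^{-\Lambda\lambda d'(x,y)}\big|.$$
If the maximum is at most $\epsilon$ for some $\lambda$, then
$$|d(x,y)-\lambda d'(x,y)|\le\frac{2\epsilon}{\Lambda}\,e^{\Lambda d(x,y)}\qquad\text{whenever }\ \epsilon\, e^{\Lambda d(x,y)}\le\tfrac12.\tag{5}$$

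**Proposition 5.2.** *For $0<\beta<1/6$ there are $B,C$ such that the following holds for all $0<\tau<1$. Suppose $T$ has $N=\lceil B\log(1/\tau)\rceil$ patches and*
$$\|P-P'\|_{N,\,\beta\log(1/\tau)}\le\tau.$$
*Then $\mathcal D(T,T')\le C\tau^{1-6\beta}$. If $\mu$ and $\mu'$ are profile mixtures, the entries of $\bar R-\bar R'$ satisfy the same bound.*

*Proof.* By enlarging $C$, we may assume that $\tau$ is small.

*Step 1: constants.* Choose $r\le r_0$ with $\kappa^2r^2\le\beta\rho^2$. Then choose $\delta<\min(r/3,1)$ with $3C_r\le\delta^{-\beta}$ and $10/\log(1/\delta)<\beta$. Put $k=\lceil\log(1/\tau)/\log(1/\delta)\rceil$. Then
$$\delta^k\le\tau,\qquad(3C_r)^k\le C\tau^{-\beta},\qquad10k+24\le\beta\log(1/\tau).$$

Take $\eta$ small enough for Proposition 4.4, and for Proposition 4.5 with $K_1=K$. Apply Proposition 5.1 with a much smaller tolerance. Divide the resulting family into two halves, and call the combs of the second half *working* combs. Rescale $T'$ slightly so that tooth 5 of the first working comb has the same length in both trees. The family is still $\eta$-matched.

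Compute $\hat Q$ from the first half. Choose $B$ so large that $\hat Q$ fails with probability at most $\tau$, and that there are at least $2k+2$ working combs. Every statistic used below depends only on $\hat Q$ and on at most $10k+24$ taxa, so the hypothesis applies to it.

*Step 2: the working cells have nearly the same lengths in both trees.* Let $e$ be an edge of a working cell. Let $h=h_1+h_2$ be given by Proposition 4.4. Build $\sigma$ for $T$ on $k$ other working combs, and $\sigma'$ for $T'$ on $k$ more, both centered at $Q_0$. Let $\sigma$ act on the variable $Q$ of $h$, and $\sigma'$ on the variable $Q'$. They commute, since each takes a finite combination of Taylor coefficients. Set
$$\mathcal E=\{\hat Q\ne\ast,\ |\hat Q-Q_0|<2\delta\},\qquad H=\mathbf 1_{\mathcal E}\;\sigma\sigma'[h].$$
This statistic does not depend on the site process, and $|H|\le C\tau^{-2\beta}$.

Consider a site process whose rate matrix is within $3\delta$ of $Q_0$. On $T$, averaging over the cells of $\sigma$ substitutes that matrix for the variable $Q$, with error at most $CC_r^k(3C_r\delta)^k\le C\tau^{1-2\beta}$. The remaining expression has mean zero, because $A(h_i;Q)=0$ for all $Q'$.

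On $T'$, averaging over the cells of $\sigma'$ substitutes the matrix for $Q'$, with the same error. Averaging $h$ then gives the constant $t'_e-t_e$, which $\sigma$ leaves unchanged.

For all other site processes, $\mathcal E$ has probability at most $\tau$ on either tree. Integrating over $\mu$ and $\mu'$, we obtain
$$\mathbb EH=O(\tau^{1-2\beta}),\qquad\mathbb E'H=(t'_e-t_e)P'(\mathcal E)+O(\tau^{1-2\beta}).$$
By hypothesis these means differ by $O(\tau^{1-2\beta})$. Moreover,
$$P'(\mathcal E)\ge P(\mathcal E)-\tau\ge\mu\{|Q-Q_0|<\delta\}-2\tau\ge c.$$
Hence every edge of every working cell satisfies
$$|t'_e-t_e|\le C\tau^{1-2\beta}.\tag{6}$$

*Step 3: arbitrary pairs of taxa.* Fix taxa $x,y$. In each tree, the path from $x$ to the subtree spanned by the combs ends in at most one comb, and $x$ is external to all the others. The same holds for $y$. Discard these at most four combs, and choose $k$ of the remaining working cells.

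With $z=Q-Q_0$, define
$$\varphi(Q)=\exp\Big(-\rho^{-2}\log(1/\tau)\sum_lz_l^2\Big).$$
This function has three properties:

- $0<\varphi\le\tau$ at rate matrices of site processes outside $K$;
- $|\varphi|\le\tau^{-\beta}$ on $U(Q_*,r)$ for every $Q_*\in K$;
- $\varphi\ge\tau^\beta$ at real points of $U(Q_0,r)$.

Let $\psi$ be analytic and bounded by a constant on $U(Q_0,2\rho)$. If $\hat Q\ne\ast$, let $Z=\sigma[\varphi\psi]$, where $\sigma$ is now built for $T$ on the chosen cells with center $\hat Q$. Otherwise let $Z=0$. Then $|Z|\le C\tau^{-2\beta}$. Let $Y$ be either 1 or the indicator that $x$ and $y$ agree.

Both $\hat Q$ and $Y$ depend only on taxa external to the chosen cells. When $|Q-\hat Q|<\delta$, Proposition 4.3 gives
$$\mathbb E_\theta[Z\mid\mathrm{out}]=\varphi(Q)\psi(Q)+O(\tau^{1-2\beta}).$$
By Proposition 4.5 and the first property of $\varphi$, every site process therefore satisfies
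$$\mathbb E_\theta[ZY]=\mathbf 1_K(Q)\,\varphi(Q)\psi(Q)\,\mathbb E_\theta Y+O(\tau^{1-2\beta}).$$

For $Q$ within $\delta$ of $K$, (6) shows that the conditional laws of the $k$ cells on $T$ and on $T'$ differ by $O(k\tau^{1-2\beta})$ in $\ell^1$. So the same formula holds on $T'$, with error $O(k\tau^{1-4\beta})=O(\tau^{1-5\beta})$. Integrating and using the hypothesis gives
$$\int_K\varphi\psi\,\mathbb E_\theta Y\,d\mu=\int_K\varphi\psi\,\mathbb E'_\theta Y\,d\mu'+O(\tau^{1-5\beta}).\tag{7}$$

Write $d=d(x,y)$ and $d'=d'(x,y)$. Apply (7) first with $\psi=1$ and $Y$ the indicator of agreement. Apply it again with $Y=1$ and $\psi=a(\cdot,d')$, which is bounded uniformly in $d'$ by the choice of $\rho$. The two integrals against $\mu'$ are equal, so
$$\int_K\varphi\,\big(a(\theta,d)-a(\theta,d')\big)\,d\mu=O(\tau^{1-5\beta}).$$

By Lemma 3.1(3), the difference $a(\theta,d)-a(\theta,d')$ has constant sign on $K$, and modulus at least $c|e^{-\Lambda d}-e^{-\Lambda d'}|$. The third property of $\varphi$ gives $\int_K\varphi\,d\mu\ge c\tau^\beta$. The rescaling did not depend on $x$ or $y$, so $\mathcal D(T,T')\le C\tau^{1-6\beta}$.

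For profile mixtures, use (7) with $Y=1$ and with $\psi(Q)$ equal to the normalized $(i,j)$ exchangeability of $Q$ minus $\bar R'_{ij}$. The right integral is zero, and the left one is $(\bar R_{ij}-\bar R'_{ij})\int_K\varphi\,d\mu$. ∎

Taking $1-6\beta=\gamma$ and $\tau=\|P-P'\|_1+e^{-N/B}$ gives the main result. The case $\tau\ge1$ is trivial.

**Theorem 5.3.** *Let $\mu$ be any nondegenerate mixing distribution, and let $0<f\le g$ and $0<\gamma<1$. There are $C,c>0$ such that, for every tree $T$ with $N$ patches and every pair $(T',\mu')$,*
$$\mathcal D(T,T')\le C\Big(\|P(T,\mu)-P(T',\mu')\|_1^{\gamma}+e^{-cN}\Big).$$
*If $\mu$ and $\mu'$ are profile mixtures, their normalized exchangeabilities differ by at most the same bound.*

In particular, consider any likelihood or Bayesian procedure whose fitted site pattern distributions converge to $P$ as the alignment grows. Its limiting error in the tree metric is at most $Ce^{-cN}$, however many classes it uses. The next theorem treats finite alignments.

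**Theorem 5.4.** *For each $0<\gamma<1$ there is an estimator $\hat T$, using no knowledge of $\mu$, $f$ or $g$, with the following property. If $T$ has $n$ taxa and $N\ge1$ patches, then from $L$ independent sites, with probability at least $1-1/(nL)$,*
$$\mathcal D(T,\hat T)\le C\big(L^{-\gamma/2}\sqrt{\log n}+e^{-cN}\big).$$

*Proof.* Choose a small $\beta>0$ with $(1-6\beta)(1-2\beta\log\kappa)\ge\gamma$. Write $\|\cdot\|$ for the seminorm of Definition 2.4 with parameters $(\log L)^2$ and $\beta\log L$. Let $\hat P$ be the empirical site pattern distribution. Choose $(\hat T,\hat\mu)$ to minimize $\|P(\hat T,\hat\mu)-\hat P\|$ to within $1/L$. We may assume $L$ is large.

There are at most $n^{C(\log L)^2}$ choices of taxa and tuples in Definition 2.4. Each choice summarizes a site by one of at most
$$V=\kappa^{\beta\log L}\big((\log L)^2+1\big)^{\kappa^{64}}\le CL^{2\beta\log\kappa}$$
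values. The $\ell^1$ error of the empirical law of one summary has mean at most $\sqrt{V/L}$. By the bounded differences inequality, it exceeds its mean by $u$ with probability at most $e^{-Lu^2/2}$. A union bound shows that, with the stated probability,
$$\|P(\hat T,\hat\mu)-P\|\le2\|\hat P-P\|+1/L\le\epsilon,\qquad \epsilon=CL^{\beta\log\kappa-1/2}\sqrt{\log n}.$$

Put $\tau=\epsilon+e^{-N/B}$, and assume $\tau<1$. Since $\tau\ge1/L$, we have $\lceil B\log(1/\tau)\rceil\le\min(N,(\log L)^2)$ and $\beta\log(1/\tau)\le\beta\log L$. Proposition 5.2 now gives the result. ∎

Call the topology of $T$ *identifiable* if every pair $(T',\mu')$ with $P'=P$ has that topology.

**Corollary 5.5.** *Let $\mu$ be nondegenerate.*

1. *Given $0<f\le g_0$, every tree with sufficiently many taxa and all edge lengths in $[f,g_0]$ has identifiable topology. The topology can be recovered from $n^C$ sites with probability at least $1-1/n$.*
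2. *Give the edges of any binary topology on $n$ taxa independent lengths, from a fixed distribution with bounded density and a finite exponential moment. Then the topology is identifiable with probability at least $1-Ce^{-cn}$.*

*Proof.* For each internal edge, choose from each of the four adjacent subtrees the taxon nearest in number of edges, breaking ties by label. The topologies of these *representative quartets* determine that of $T$ (Erdős et al., 1999). Their paths have at most $2\log_2n+3$ edges.

Suppose these paths have length at most $w$, and all edges have length at least $t$, where $t\le1$. If $\mathcal D(T,T')\le c\,te^{-\Lambda w}$, then (5) shows that after rescaling the quartet distances change by less than $t/2$. By the four-point condition, $T'$ displays every representative quartet. It therefore has the topology of $T$.

Lemma 2.3 supplies $\lfloor cn\rfloor$ patches. In (1), $te^{-\Lambda w}\ge n^{-C}$, so Theorems 5.3 and 5.4 apply. In (2), fix a small $c'>0$. The density bound and Chernoff's bound allow $t=e^{-c'n}$ and $w=c'n$, except with exponentially small probability. Theorem 5.3 then applies when $c'$ is small enough and $n$ is large. ∎

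The distribution of profiles and rates is also recovered in the limit.

**Corollary 5.6.** *Suppose $\mu$ is concentrated on regular processes. Along any sequence of trees and alternatives with $N\to\infty$ and $\|P-P'\|_1\to0$, suitable rescalings of $\mu'$ converge weakly to $\mu$.*

*Proof.* Apply Proposition 5.1 with $\eta\to0$ so slowly that the number of combs tends to infinity. Let $K_1$ be a compact subset of an open set $G$ of regular rate matrices. For small $\delta$, the event $\hat Q\ne\ast$ of Proposition 4.5 gives $\mu(K_1)\le\mu'(G)+o(1)$. Hence $\liminf\mu'(G)\ge\mu(G)$, and the portmanteau theorem applies. ∎

## 6. Sharpness of the Exponential Bound

The term $e^{-cN}$ is needed even when the true model has one profile and gamma-distributed rates. The following is a quantitative form of the phenomenon found by Steel, Székely and Hendy (1994).

Let $S$ be any rooted binary tree with $n-3$ taxa and edges of length 1. Attach three more taxa and the root of $S$ to the ends of four arms, of lengths $t_1,\dots,t_4$. Join the arms in pairs across a central edge of length $\ell$. The three pairings give trees $T_1,T_2,T_3$ with different topologies.

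**Theorem 6.1.** *For every $\kappa\ge2$ there are a regular site process $(\pi,R)$ and lengths $t_1,\dots,t_4\in[1,2]$ with the following property. Let $\mu$ be the law of $(\pi,sR)$, where the rate $s$ has a density bounded below by a positive constant on $[1,2]$. There is $C$ such that, for all $n$, all $S$ and all $0<\ell\le e^{-Cn}$, some profile mixtures $\mu_2,\mu_3$ satisfy*
$$P(T_1,\mu)=P(T_2,\mu_2)=P(T_3,\mu_3).$$

*Proof.* *The process.* Take $\pi_1$ small and the other entries of $\pi$ equal. Choose an orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{\kappa-1}$ of $L^2(\pi)$, rotated so that
$$\psi_i(1)=\sqrt{(1/\pi_1-1)/(\kappa-1)}\qquad\text{for all } i\ge1.$$
For $I=(i_1,\dots,i_4)$ put $c_I=\sum_u\pi_u\prod_j\psi_{i_j}(u)$. If at least three indices are nonzero, the term $u=1$ tends to infinity as $\pi_1\to0$, while the other terms stay bounded. Fix $\pi$ so that all these $c_I$ are nonzero.

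Define $Q$ by $Q\psi_i=-\lambda_i\psi_i$, where $\lambda_0=0$ and $\lambda_i=p+i$ for $i\ge1$. For a large integer $p$, this is a reversible rate matrix with positive off-diagonal entries. Choose the arms so that $1,t_1,\dots,t_4$ are linearly independent over $\mathbb Q$. The numbers $\omega_I=\sum_j\lambda_{i_j}t_j$ are then distinct modulo 1.

*Reduction to moments.* At rate $s$, the joint law at the outer ends of the arms of $T_b$ is
$$\sum_Ic_I^b(s)\,e^{-s\omega_I}\prod_j\pi_{u_j}\psi_{i_j}(u_j).$$
Here $c_I^b(s)=c_I+O(s\ell)$ is the mean of the product of the $\psi_{i_j}$ at the inner ends. If $c_I=0$, then $I$ has either exactly one nonzero index or exactly two unequal ones, so $c_I^b=0$ for every $b$. Conditional probabilities within $S$ are polynomials in $e^{-s}$ of degree at most $2n\lambda_{\kappa-1}$.

Each pattern probability is therefore a linear combination, with coefficients independent of $b$, of the functions
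$$\frac{c^b_I(s)}{c_I}\,e^{-s(\omega_I+j)},\qquad c_I\ne0,\quad0\le j\le2n\lambda_{\kappa-1}.$$
List them as $F_1^b,\dots,F_m^b$, with exponents $0=a_1<\dots<a_m$. Then $n\le m\le Cn$, $a_m\le Cn$, and $a_{i+1}-a_i\ge c$. Also $F_1^b=1$, and $|F_i^b(s)-e^{-a_is}|\le C\ell$ for all $s\ge0$.

*A Gram matrix bound.* Let $G(s)=\sum_iy_ie^{-a_is}$, $h=1/(2m)$ and $x_i=e^{-a_ih}$. Then $|x_i-x_j|\ge c|i-j|/m$. For fixed $i$, write $\prod_{j\ne i}(x-x_j)=\sum_qb_qx^q$, so that $\sum_q|b_q|\le2^m$. We have
$$\sum_qb_q\,G(s+qh)=y_i\,e^{-a_is}\prod_{j\ne i}(x_i-x_j).$$
The last product has modulus at least $(c/m)^{m-1}(i-1)!\,(m-i)!\ge e^{-Cm}$. Taking $L^2$ norms over $s\in[1,3/2]$ gives $\|G\|_{L^2[1,2]}\ge e^{-Cn}\max_i|y_i|$. So the Gram matrix of the functions $e^{-a_is}$ on $[1,2]$ has least eigenvalue at least $e^{-C_1n}$, for some constant $C_1$.

*Matching the moments.* For $b=2,3$, we seek $G$ of the above form with
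$$\int_1^2F_i^b\,G\,ds=\int(F_i^1-F_i^b)\,d\mu,\qquad i=1,\dots,m.$$
The matrix of this linear system differs from the Gram matrix by $O(\ell)$ in each entry, and the right sides are $O(\ell)$. For $\ell\le e^{-Cn}$ with $C$ large, there is thus a solution with $|G|$ smaller than the density of $s$ on $[1,2]$. The equation for $i=1$ says that $\int_1^2G\,ds=0$. Adding $G\mathbf 1_{[1,2]}$ to the rate density gives the required $\mu_b$. ∎

By Lemma 2.3 applied to $S$, the tree $T_1$ has a number $N$ of patches proportional to $n$. Consider the quartet formed by the three added taxa and a taxon of $S$ nearest its root. By the four-point condition, one of its distances in any rescaling of $T_2$ differs from that in $T_1$ by at least $\ell/2$. These distances are $O(\log n)$ in $T_1$. Taking $\ell=e^{-Cn}$ gives $\mathcal D(T_1,T_2)\ge e^{-C'N}$ for large $n$, although the two site pattern distributions are equal. The term $e^{-cN}$ in Theorem 5.3 is therefore optimal up to the value of $c$.
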